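\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[top=1in, bottom=1in, left=1in, right=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\bibpunct{(}{)}{;}{a}{}{,}

\begin{document}

\begin{center}
{\large \bf A Short Proof of the Spectral Misclustering Bound for\\ Superimposed Stochastic Block Models}

\vspace{0.2in}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Triangle counts are often used in place of edges to find communities in networks. Paul, Milenkovic and Chen bounded the misclustering rate of triangle-based spectral clustering under the Superimposed Stochastic Block Model (SupSBM), in which random triangles are overlaid with random edges. We give a short, self-contained proof of their main theorem. The matrix of generated triangles is a sum of three matrices with independent entries, and a direct count of closed walks bounds each of them. All other triangles are treated together as noise and are controlled by exposing the neighborhood of one vertex. The proof uses no nets, no inequality for dependent sums, and no quoted bound on the norm of a random matrix. It also holds under weaker growth conditions, with an explicit failure probability and an explicit dependence on the number of communities.
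\end{abstract}

\section{Introduction}

Many networks contain far more triangles than a model with independent edges would predict. Higher-order spectral clustering exploits this by weighting each pair of vertices by the number of triangles that contain it \citep{benson,tsourakakis}. To study the method, \citet{pmc} introduced the Superimposed Stochastic Block Model (SupSBM), building on the random graphs of \citet{bjr} and \citet{cj}. Their main result, Theorem~7 of their paper, bounds the fraction of vertices that the method misclusters.\footnote{All numbering and all comparisons refer to the arXiv version of \citet{pmc}.}

The original proof is long because the entries of the triangle matrix are dependent. It writes this matrix as a sum of five parts and proves a concentration theorem for each. Two parts are treated by the light and heavy pairs argument of \citet{fks}, in one case combined with the typical bounded differences inequality of \citet{warnke16}. The other three require a classification of the ways in which triangles overlap, and repeated use of an upper tail inequality of \citet{warnke17}. The proof then considers the eigenvalues of the sum of the five expectations.

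One of the five parts is the adjacency matrix of a random hypergraph, which has since been studied in its own right. \citet{lkc} bound its fluctuations for hyperedges of any fixed size, again by the method of \citet{fks}. The closest work to ours is that of \citet[Theorem~5]{gj}, who give a simpler argument for logarithmic degrees. They symmetrize, add several independent copies of the hypergraph, rearrange the sum into matrices with independent entries, and quote a norm bound for such matrices. \citet[Construction~67]{klpr} use an ordering of the vertices to split a different hypergraph matrix into parts with independent entries. These results do not address the other four parts, and we know of no earlier short proof of the full theorem.

Our proof makes three simplifications. First, ordering the vertices splits the hypergraph matrix directly into three matrices with independent entries. After their entries are multiplied by random complex phases, the closed walks in the trace method can be counted in one paragraph. Second, the other four parts are bounded together, by two applications of the Chernoff bound for independent Bernoulli variables. Third, we compare the observed matrix with the expectation of the hypergraph matrix alone, so the eigenvalues of the other expectations play no role.

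The devices behind these steps are known. The splitting is of the kind used in the two papers just mentioned. The trace method follows \citet{fk}, and walks are grouped by their number of vertices as in \citet{bvh}. Where the latter authors compare with a Gaussian matrix, we encode a walk by its lists of exits from each vertex. This encoding underlies the BEST theorem \citep{best}, which \citet{lass} used for a closely related exact count in his proof of the Harer--Zagier formula. Symmetrization and the comparison of signs with phases are standard \citep{lt}, as is counting triangles through the edges inside a neighborhood \citep[see, e.g.,][]{kannan}. The final, deterministic step is a variant of the argument of \citet{dk} and \citet{lr}, written in terms of a distance between partitions studied by \citet{meila}. Our contribution is to combine these devices into a complete short proof. We quote nothing beyond textbook facts such as the inequalities of Jensen, Markov and Weyl.

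Section~\ref{sec:model} recalls the models. Section~\ref{sec:analysis} states the norm bounds and then the main theorem. Appendix~A proves the theorems, and Appendix~B proves the auxiliary results.

\section{Superimposed random graphs and block models}\label{sec:model}

We call every subset of $\{1,\ldots,n\}$ of size two or three a \emph{generator}. In the superimposed random graph $G_s(n,P^e,\mathbb{P}^t)$, the generators are \emph{present} independently of one another: the pair $\{i,j\}$ with probability $p^e_{ij}$, and the triple $\{i,j,l\}$ with probability $p^t_{ijl}$. Present pairs are called dyadic edges and present triples are called hyperedges. We write $T_{ijl}$ for the indicator that $\{i,j,l\}$ is a hyperedge. Two vertices are adjacent when some present generator contains both. The three pairs inside a triple are its \emph{sides}.

\subsection{The balanced block model}

In the balanced SupSBM $G_s(C,n,k,a_e,b_e,a_t,b_t)$, the vertices form $k\ge2$ communities of equal size $s=n/k\ge3$, whose indicator vectors are the columns of the $n\times k$ matrix $C$. A pair is present with probability $a_e/n$ if it lies within a community, and with probability $b_e/n$ otherwise. For triples the corresponding probabilities are $a_t/n$ and $b_t/n$.

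\section{Analysis of the spectral clustering algorithm}\label{sec:analysis}

Given a symmetric $n\times n$ matrix, the algorithm forms the $n\times k$ matrix $\hat C$ of orthonormal eigenvectors for the $k$ eigenvalues of largest absolute value. It then partitions the rows of $\hat C$ into $k$ clusters whose $k$-means cost is at most $1+\epsilon$ times the minimum. The misclustering rate $R$ is the fraction of vertices with a wrong label, minimized over the bijections between clusters and communities. We first bound norms in the general model and then specialize to the block model.

\subsection{The triangle matrix of a superimposed random graph}

The algorithm is applied to the triangle-motif adjacency matrix
\[
A_T=A_{T^2}+B,\qquad B=A_{E^3}+A_{T^3}+A_{T^2E}+A_{TE^2}.
\]
Each of the five matrices is the \emph{motif matrix} of a class of triples: its diagonal is zero, and its $(i,j)$ entry counts the triples of the class that contain $i$ and $j$. For $A_{T^2}$ the class consists of the hyperedges, so that $(A_{T^2})_{ij}=\sum_{l\ne i,j}T_{ijl}$. The class $E^3$ consists of the triples whose three sides are dyadic edges. The remaining classes contain only triples that are not hyperedges. In $T^3$, all three sides lie in hyperedges. In $T^2E$ (respectively $TE^2$), two sides (respectively one) come from hyperedges only, and the others come from dyadic edges only.

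We need just one property shared by these four classes. Call a triple \emph{incidental} if each of its sides is contained in a present generator other than the triple itself, and let $A_I$ be the motif matrix of the incidental triples. Every triple in the four classes is incidental, so
\begin{equation}\label{eq:B}
0\le B_{ij}\le 4(A_I)_{ij}\qquad\text{for all } i,j.
\end{equation}

\subsubsection{Notation and growth conditions}

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $c$ for an absolute constant that may change between statements. Let $p^t_{\max}$ and $p^e_{\max}$ be the largest probabilities of a triple and of a pair, and put $\Delta_t=n^2p^t_{\max}$ and $\Delta_e=np^e_{\max}$. Our growth condition is
\begin{equation}\label{eq:growth}
n\ge16,\qquad \Delta_t\ge(\log n)^2,\qquad (\Delta_t+\Delta_e)^3\le n\sqrt{\Delta_t}.
\end{equation}
It implies $\Delta_t\le n^{2/5}$. For superimposed graphs, \citet[Section~3.1.1]{pmc} assume that for some positive constants $c_1,c_2,c_3,\delta$,
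\begin{equation}\label{eq:old}
c_1\log n\le\Delta_e<c_2n^{2/5-\delta},\quad
c_1(\log n)^8<\Delta_t<c_2n^{2/5-\delta},\quad
\Delta_t>c_3\Delta_e\log n.
\end{equation}
These assumptions imply \eqref{eq:growth} for large $n$, since then $\Delta_e\le\Delta_t$ and $8\Delta_t^{5/2}\le n$. Their quantity $\max\{n^2p^t_{\max},c\log n\}$ then coincides with our $\Delta_t$.

\subsubsection{Concentration bound for $A_{T^2}$}

\begin{thm}\label{thm:hyper}
Let $n\ge16$ and $\log n\le\Delta_t\le\sqrt n$. With probability at least $1-3n^{-2}$,
\[
\|A_{T^2}-E[A_{T^2}]\|_2\le c\sqrt{\Delta_t}.
\]
\end{thm}

The entries of $A_{T^2}$ are dependent only because a hyperedge contributes to three pairs. The proof sends the three contributions to three different matrices.

\subsubsection{Bound for the incidental triangles}

\begin{thm}\label{thm:inc}
Assume \eqref{eq:growth}. With probability at least $1-n^{-2}$,
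\[
\|B\|_2\le c\sqrt{\Delta_t}.
\]
\end{thm}

The matrix $B$ is not centered here. The proof rests on the fact that, in an incidental triple containing $i$, the side opposite to $i$ comes from a generator that avoids $i$. Such generators are independent of the neighborhood of $i$.

\subsubsection{Concentration bound for $A_T$}

\begin{thm}\label{thm:AT}
Assume \eqref{eq:growth}. With probability at least $1-4n^{-2}$,
\[
\|A_T-E[A_{T^2}]\|_2\le c\sqrt{\Delta_t}
\qquad\text{and}\qquad
\|A_T-E[A_T]\|_2\le c\sqrt{\Delta_t}.
\]
\end{thm}

Only the first inequality is needed for clustering. The second recovers Theorem~6 of \citet{pmc}.

\subsection{The misclustering rate under the SupSBM}

Up to a small multiple of the identity, $E[A_{T^2}]$ is a matrix of rank $k$ whose column space is spanned by the community indicators. Its nonzero eigenvalues are at least $(n/k-2)|a_t-b_t|/k$ in absolute value. Together with Theorem~\ref{thm:AT}, this leads to the main theorem.

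\begin{thm}\label{thm:main}
Let $G\sim G_s(C,n,k,a_e,b_e,a_t,b_t)$ with $a_t\ne b_t$, and assume \eqref{eq:growth}. With probability at least $1-4n^{-2}$, the misclustering rate $R_T$ of the algorithm applied to $A_T$ satisfies
\[
R_T\le\frac{c\,(2+\epsilon)\,k^2\,\Delta_t}{\big((\frac nk-2)(a_t-b_t)\big)^2}.
\]
In particular, the bound holds with probability $1-o(1)$ under \eqref{eq:old}.
\end{thm}

This is Theorem~7 of \citet{pmc}, with their constant $c_6$ equal to an absolute constant times $k^2$. For $a_t>b_t$ it gives the rate that they state after that theorem,
\[
R_T\lesssim\frac{k^2a_t}{n(a_t-b_t)^2},
\]
and $k$ may grow with $n$.

\subsection{Remarks}

The factor $k^2$ is not displayed in the original Theorem~7, although it follows from the eigenvalue used in its proof and appears in the rate above. For fixed $k$ the two bounds are the same. The next result, which is not needed for Theorem~\ref{thm:main}, shows that $c_6$ must be allowed to depend on $k$.

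\begin{prop}\label{prop:k}
For every $K>0$ there are a fixed $k$ and parameters satisfying \eqref{eq:old} with the following property. If $C$ is a uniformly random balanced assignment, then the misclustering rate $R$ of any estimator satisfies
\[
P\left(R\le\frac{K\Delta_t}{((\frac nk-2)(a_t-b_t))^2}\right)\to0
\]
as $n\to\infty$ through the multiples of $k$.
\end{prop}

The hypotheses of Theorem~\ref{thm:main} are weaker than the original ones. The lower bound on $\Delta_t$ is $(\log n)^2$, in place of $(\log n)^6$ in the original statement and $(\log n)^8$ in \eqref{eq:old}. No lower bound on $\Delta_e$ is needed, and $a_t-b_t$ and $a_e-b_e$ may have either sign. On the other hand, we prove norm bounds only in the range needed for the main theorem. Theorems~1--5 of \citet{pmc} also concern denser graphs.

The proof uses only the symmetry of $B$ and \eqref{eq:B}. Both also hold if $A_T$ counts the triangles of the underlying simple graph, so the results apply to that convention as well.

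\section{Conclusion and future directions}

The misclustering bound for the SupSBM follows from estimates for independent variables: ordering the vertices removes the dependence in $A_{T^2}$, and conditioning on a neighborhood removes it for the incidental triangles. The exponent $2/5$ enters only when the bound $(\Delta_t+\Delta_e)^3/n$ on the order of the row sums of $B$ is compared with $\sqrt{\Delta_t}$. For denser graphs one would have to center $B$ and study its expectation, and it would be interesting to do so with equally little work.

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $S$ be a sum of independent Bernoulli variables with $E[S]\le\mu$. For integers $h\ge1$ and real $t\ge8\mu$,
\begin{equation}\label{eq:tail}
P(S\ge h)\le\frac{\mu^h}{h!},\qquad P(S\ge t)\le e^{-t}.
\end{equation}
The first inequality is a union bound over sets of $h$ summands. The second follows by taking $h=\lceil t\rceil$ and using $h!\ge(h/e)^h$ and $8>e^2$.

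\subsubsection*{Proof of Theorem \ref{thm:hyper}}

\begin{proof}
\emph{Splitting.} For $i<j$, write
\[
(A_{T^2})_{ij}=\sum_{l<i}T_{ijl}+\sum_{i<l<j}T_{ijl}+\sum_{l>j}T_{ijl}.
\]
This expresses $A_{T^2}$ as a sum of three symmetric matrices with zero diagonal. Let $M$ be any one of them. Each triple occurs in exactly one entry of $M$ above the diagonal, so these entries are independent. Each is a sum of independent Bernoulli variables with mean at most $q=\Delta_t/n$. It suffices to show that $\|M-E[M]\|_2\le c\sqrt{\Delta_t}$ with probability at least $1-n^{-2}$.

Let $m=\lfloor\frac14\log_2n\rfloor$. The hypotheses give $1\le m\le\Delta_t$, $\,4^mq\le1$ and $n\le2^{8m}$. By \eqref{eq:tail} and $h\le2^{h-1}$, for $1\le r\le2m$ we have
\begin{equation}\label{eq:mom}
E[M_{ij}^r]\le\sum_{h\ge1}\frac{h^rq^h}{h!}\le q\sum_{h\ge1}\frac{(4^mq)^{h-1}}{h!}\le2q\le1.
\end{equation}

\emph{Random phases.} Let $\Omega$ be a Hermitian matrix with zero diagonal whose entries above the diagonal are independent and uniform on the unit circle. Let $M'$ be a copy of $M$, with $M,M',\Omega$ independent. The entries $\Sigma_{ij}=\operatorname{sign}(\operatorname{Re}\Omega_{ij})$, $i<j$, of the symmetric matrix $\Sigma$ are independent uniform signs, and $E[\Omega\mid\Sigma]=\frac2\pi\Sigma$. Write $\circ$ for the entrywise product and $\|X\|_*=(E\|X\|_2^{2m})^{1/(2m)}$. Then
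\begin{equation}\label{eq:sym}
\|M-E[M]\|_*\le\|M-M'\|_*=\|\Sigma\circ(M-M')\|_*\le2\|\Sigma\circ M\|_*\le\pi\|\Omega\circ M\|_*.
\end{equation}
The first and last steps are Jensen's inequality. The equality holds because the entries of $M-M'$ above the diagonal are independent and symmetrically distributed.

\emph{Walks.} Since $\Omega\circ M$ is Hermitian, $\|\Omega\circ M\|_2^{2m}\le\tr[(\Omega\circ M)^{2m}]$. Expand the trace as a sum over the closed walks $(i_0,i_1,\ldots,i_{2m}=i_0)$ in the complete graph. Call a walk \emph{balanced} if, for all $i$ and $j$, it steps from $i$ to $j$ as often as from $j$ to $i$. The product of the phases along a walk equals one if the walk is balanced, and has mean zero otherwise.

A balanced walk with $v$ distinct vertices uses at least $v-1$ distinct edges, because it is connected. It uses at most $m$, because each is traversed at least twice. Hence $v\le m+1$, and by independence and \eqref{eq:mom} the walk contributes at most $(2q)^{v-1}$ to the expected trace.

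\begin{lem}\label{lem:walks}
The number of balanced closed walks of length $2m$ whose vertex set is a given set of $v$ vertices is at most $v\binom{2m-1}{v-1}2^mm!$.
\end{lem}

Using the lemma and $v\binom nv\le n^v/(v-1)!$, we obtain
\begin{align*}
\|\Omega\circ M\|_*^{2m}
&\le\sum_{v=2}^{m+1}\binom nv\,v\binom{2m-1}{v-1}2^mm!\,(2q)^{v-1}\\
&\le n\,2^mm!\sum_{v=2}^{m+1}\binom{2m-1}{v-1}\frac{(2\Delta_t)^{v-1}}{(v-1)!}
\le n\,(16\Delta_t)^m.
\end{align*}
In the last step, each fraction is at most $(2\Delta_t)^m/m!$ because $2\Delta_t\ge m$, and the binomial coefficients sum to at most $4^m$. By \eqref{eq:sym} and Markov's inequality,
\[
P\left(\|M-E[M]\|_2>2^{12}\cdot4\pi\sqrt{\Delta_t}\right)\le n\,2^{-24m}\le n^{-2}.\qedhere
\]
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:inc}}

\begin{proof}
Put $L=\Delta_t+\Delta_e$. The expected number of present generators containing a given vertex is at most $L$. For a given pair it is at most $L/n$.

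Fix a vertex $i$ and expose all generators that contain $i$. This determines the set $N$ of neighbors of $i$. Each present generator supplies at most two neighbors, so \eqref{eq:tail} gives $|N|\le16L$ except with probability $e^{-8L}$.

Condition on an outcome with $|N|\le16L$. Let $Y$ be the number of present generators that avoid $i$ and contain at least two vertices of $N$. None of these generators has been exposed. Hence $Y$ is conditionally a sum of independent Bernoulli variables, with mean at most
\[
\binom{|N|}{2}\frac Ln\le\frac{128L^3}{n}\le128\sqrt{\Delta_t}.
\]
By \eqref{eq:tail}, $Y\le1024\sqrt{\Delta_t}$ except with probability $e^{-1024\sqrt{\Delta_t}}$.

Suppose that $\{i,j,l\}$ is incidental. Then $j,l\in N$, and $\{j,l\}$ lies in a present generator other than $\{i,j,l\}$. This generator has at most three vertices, so it avoids $i$ and is counted by $Y$. A generator contains at most three pairs, so at most $3Y$ incidental triples contain $i$. Each adds two to the $i$th row sum of $A_I$. By \eqref{eq:B}, the $i$th row sum of $B$ is at most $24Y$.

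Since $L\ge\sqrt{\Delta_t}\ge\log n$, a union bound shows that all row sums of $B$ are at most $c\sqrt{\Delta_t}$, except with probability $2n^{-7}\le n^{-2}$. The spectral norm of a symmetric nonnegative matrix is at most its largest row sum.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:AT}}

\begin{proof}
The first inequality follows by adding the bounds of Theorems~\ref{thm:hyper} and~\ref{thm:inc}. For the second it remains to bound $\|E[B]\|_2$. No generator other than a triple itself contains two of its sides. By independence, a given triple is therefore incidental with probability at most $(L/n)^3$. So every row sum of $E[B]$ is at most $8\binom n2(L/n)^3\le4\sqrt{\Delta_t}$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
We use the following deterministic fact about a balanced assignment matrix $C$.

\begin{lem}\label{lem:kmeans}
Let $H$ be a symmetric matrix with the same column space as $C$, whose nonzero eigenvalues are at least $\gamma>0$ in absolute value. For every symmetric matrix $A$, the algorithm applied to $A$ has
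\[
R\le16(2+\epsilon)\|A-H\|_2^2/\gamma^2.
\]
\end{lem}

For $i\ne j$, the $(i,j)$ entry of $E[A_{T^2}]$ equals $g=((s-2)a_t+(n-s)b_t)/n$ if $i$ and $j$ lie in the same community, and $(n-2)b_t/n$ otherwise. Let $\Pi=CC^T/s$ be the orthogonal projection onto the column space of $C$. Then $E[A_{T^2}]=H-gI$, where
\[
H=\lambda\Pi+(n-2)b_t\,\frac{1_n1_n^T}{n},\qquad\lambda=\frac{(s-2)(a_t-b_t)}{k}.
\]
The matrix $H$ vanishes on the kernel of $\Pi$. On the range of $\Pi$, which contains $1_n$, its eigenvalues are $\lambda$ and $\lambda+(n-2)b_t$. The latter is at least $|\lambda|$. This is clear if $\lambda>0$, and if $\lambda<0$ it follows from $|\lambda|\le(n-2)b_t/2$. So Lemma~\ref{lem:kmeans} applies with $\gamma=|\lambda|$.

Finally, $0\le g\le\Delta_t/n\le1$, so Theorem~\ref{thm:AT} gives $\|A_T-H\|_2\le c\sqrt{\Delta_t}$ with probability at least $1-4n^{-2}$. Substituting this into the lemma proves the theorem.
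\end{proof}

\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\subsubsection*{Proof of Lemma \ref{lem:walks}}

\begin{proof}
List the $2m$ steps of the walk in increasing order of the vertex that they leave, breaking ties by time. Record three items:
\begin{enumerate}
\item[(a)] the starting vertex, for which there are $v$ choices;
\item[(b)] the number of steps leaving each vertex, a composition of $2m$ into $v$ positive parts, for which there are $\binom{2m-1}{v-1}$ choices;
\item[(c)] a perfect matching of the $2m$ positions of the list that pairs each step $i\to j$ with a step $j\to i$. One exists because the walk is balanced, and there are at most $1\cdot3\cdots(2m-1)\le2^mm!$ choices.
\end{enumerate}
Item (b) tells us where the step in each position begins. Item (c) then tells us where it ends, namely where its partner begins. Thus we know, for each vertex, the destinations of the successive departures from it. Together with (a), this determines the walk.
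\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:kmeans}}

\begin{proof}
Let $\eta=\|A-H\|_2$, $\Pi=CC^T/s$ and $\hat\Pi=\hat C\hat C^T$. Both projections have rank $k$, so
\[
\theta^2:=k-\tr(\Pi\hat\Pi)=\|(I-\hat\Pi)\Pi\|_F^2=\|(I-\Pi)\hat\Pi\|_F^2.
\]
The norm $\|(I-\hat\Pi)A\|_2$ is the $(k+1)$st singular value of $A$. By Weyl's inequality it is at most $\eta$, since $H$ has rank $k$. Hence $\|(I-\hat\Pi)H\|_2\le2\eta$. The pseudoinverse $H^+$ satisfies $HH^+=\Pi$ and $\|H^+\|_F\le\sqrt k/\gamma$. Therefore $\theta\le2\eta\sqrt k/\gamma$.

Let $Q$ be the orthogonal projection that averages coordinates within each output cluster. The $k$-means cost of the output is $\|(I-Q)\hat C\|_F^2=\|(I-Q)\hat\Pi\|_F^2$, and that of the true partition is $\theta^2$. So $\|(I-Q)\hat\Pi\|_F\le\sqrt{1+\epsilon}\,\theta$. Writing $\Pi=\hat\Pi\Pi+(I-\hat\Pi)\Pi$, we get
\begin{equation}\label{eq:Q}
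\|(I-Q)\Pi\|_F^2\le(\sqrt{1+\epsilon}+1)^2\theta^2\le8(2+\epsilon)k\eta^2/\gamma^2.
\end{equation}

Label each cluster by a community that is most frequent in it, arbitrarily if the cluster is empty. Let $w$ be the number of vertices that receive a wrong label. If cluster $b$ has $n_b$ vertices, of which $n_{ab}$ lie in community $a$, then
\[
s\|(I-Q)\Pi\|_F^2=n-s\tr(Q\Pi)=n-\sum_{b:\,n_b>0}\sum_a\frac{n_{ab}^2}{n_b}\ge n-\sum_b\max_an_{ab}=w.
\]
Suppose that this labeling leaves $u$ communities unused. All their vertices are wrongly labeled, so $us\le w$. Relabeling $u$ clusters makes the labeling a bijection, and each change spoils at most $s$ correct labels. Hence $nR\le w+us\le2w\le2s\|(I-Q)\Pi\|_F^2$. The claim follows from \eqref{eq:Q} and $sk=n$.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:k}}

\begin{proof}
We use a standard second moment change of measure. Fix $k>4e^{2K}$ and take
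\[
a_e=b_e=(\log n)^2,\qquad a_t=n^{-3/4},\qquad b_t=a_t-2k\sqrt{Ka_t/n}.
\]
Then $\Delta_t=n^{1/4}$, $b_t/a_t\to1$, and \eqref{eq:old} holds for large $n$ with $\delta=1/10$. The threshold in the proposition tends to $1/4$, so it suffices to show that $P(R\le1/2)\to0$.

Let $P_0$ be the law obtained by replacing $a_t$ with $b_t$, and let $Z=dP/dP_0$. Given $C$, the two laws differ on at most $n^3/(6k^2)$ independent triples. For large $n$ this gives
\[
E_0[Z^2]\le\left(1+\frac{(a_t-b_t)^2}{b_t(n-b_t)}\right)^{n^3/(6k^2)}\le e^{(2/3+o(1))Kn}\le e^{Kn}.
\]
Under $P_0$ the estimate is independent of $C$. A fixed estimate has $R\le1/2$ for at most $k!\,2^nk^{n/2}$ assignments, as one sees by choosing the bijection, the misclustered set and its labels. There are at least $k^n/(n+1)^k$ balanced assignments, since the central multinomial coefficient is the largest. By the Cauchy--Schwarz inequality,
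\[
P(R\le1/2)^2\le E_0[Z^2]\,P_0(R\le1/2)\le k!\,(n+1)^k\left(\frac{2e^K}{\sqrt k}\right)^n\to0.\qedhere
\]
\end{proof}

\end{document}
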